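# Steffensen-type methods with doubly exponential convergence for all continuous subanalytic equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $F(x)=0$ for a continuous subanalytic map on a cube of $\mathbb R^n$, known only through its values. No differentiability, Lipschitz condition or nondegeneracy is assumed, and the zeros need not be isolated. A single deterministic algorithm approximates a zero, whenever one exists, to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations. The implied constant depends on $F$. The result rests on a characterization: a point can be computed by a locally quadratically convergent derivative-free iteration, with rational constants and finitely many auxiliary unknowns, if and only if it is first-order definable from $F$. For bi-Lipschitz square systems, an explicit method with one frozen divided difference and suitable parameters attains any prescribed order. Lower bounds show that the double logarithm and the dependence on $F$ are unavoidable.

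*Keywords:* Steffensen's method; Nondifferentiable operators; Singular solutions; Subanalytic maps; Order of convergence

## 1. Introduction

Fast iterative methods for a nonlinear equation

$$F(x)=0 \tag{1}$$

usually require that $F$ be smooth and that its derivative be invertible at the solution. Divided differences remove the derivative from the formulas. For instance, Amat and Busquier [1] studied the two-step method

$$
\begin{aligned}
\Gamma_k&=[x_k-\alpha_kF(x_k),\,x_k+\alpha_kF(x_k);F],\\
y_{k+1}&=x_k-\Gamma_k^{-1}F(x_k),\qquad x_{k+1}=y_{k+1}-\Gamma_k^{-1}F(y_{k+1}).
\end{aligned}\tag{2}
$$

It has order three at simple zeros of smooth maps, and it can be applied to nondifferentiable operators.

The two requirements remain, however, in the analysis of the order. Let $F(x)=x+x^2$ for $x\le0$ and $F(x)=3x$ for $x\ge0$. For small $x_k<0$ and any $\alpha_k\in(0,1]$, method (2) gives $x_{k+1}=-2x_k^2(1-x_k)/(1+2x_k)^2$, so the order drops to two. For $F(x)=x^3$ the convergence is only linear.

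The two difficulties have mostly been treated separately. At regular zeros of semismooth maps, Newton's method with generalized Jacobians is superlinear [17]. Bolte, Daniilidis and Lewis [3] proved that Lipschitz tame maps are semismooth, and obtained an order $1+\gamma$, with $\gamma>0$ depending on $F$, in the subanalytic case. Regularity is weakened to a sharp error bound in [5], again with generalized derivatives. Superlinear secant methods are given in [16] for scalar equations and for certain composite systems.

At singular zeros of polynomial systems, deflation restores quadratic convergence by differentiating the equations [9,11]. Endgames for analytic or polynomial systems extrapolate along a homotopy path [8,13].

We ask whether an order greater than one survives when smoothness, regularity and access to derivatives are all given up. We show that it does, in finite dimension, for every continuous *subanalytic* map. This class contains all continuous semialgebraic maps on a cube. It also contains the maps built from analytic functions by composition, absolute values, radicals, and minima or maxima over compact boxes of parameters.

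Our results are as follows.

- Every point that can be specified by a first-order formula in $F$ with rational constants is computed by a locally quadratically convergent iteration with auxiliary unknowns. Each step uses a bounded number of approximate values of $F$. No other point has this property (Theorem 1).
- One algorithm, which needs neither a starting point nor structural information, finds a zero of every solvable equation in the class with $O(\log\log(1/\varepsilon))$ evaluations (Theorem 2).
- For bi-Lipschitz square systems, an explicit method with $n+m+1$ evaluations and one factorization per step has local order $1+(m+1)/q$. It requires a Puiseux denominator $q$, a generic direction and a sufficiently large shift parameter. When $q=1$, its two-step version has order three even at a nondifferentiable zero (Theorem 3).
- The bound of Theorem 2 is optimal up to its constant, this constant must depend on $F$, and the theorem fails for general tame functions (Theorem 4).

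To our knowledge, Theorems 1 and 2 are the first results giving an order greater than one on this whole class. They concern the attainable asymptotic speed. Their constants can be enormous, and the general algorithm is not proposed for practical use.

The main step turns an arbitrary minimizer of a one-variable subanalytic function into an approximate simple zero of a combination of central differences. A step of type (2) is applied to that combination. Its third order leaves enough accuracy to update the auxiliary unknowns, which permits an induction on the dimension.

Several ingredients come from earlier work. Extrapolation of Puiseux series is used in [13], and auxiliary unknowns in [11]. The treatment of quantifiers by closures and limits is inspired by Wilkie [19], and the enumeration of programs by Levin [10]. The lower bounds adapt the perturbation argument of Brent, Winograd and Wolfe [4].

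Section 2 contains the one-variable construction. Sections 3 and 4 prove the general local and global theorems. Section 5 treats regular zeros, and Section 6 gives the lower bounds.

## 2. Preliminary analysis

We use the maximum norm and write $I=[0,1]$ and $t_+=\max(t,0)$. In Sections 2–4, $F:I^n\to\mathbb R^l$ is continuous and subanalytic.

"Subanalytic" always means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. For continuous maps on a compact cube this is the usual notion. We use the following standard facts.

**(S1)** A set defined from subanalytic sets by a first-order formula over $(\mathbb R,+,\cdot,<)$ is subanalytic. If $X\neq\emptyset$ is subanalytic, then $\dim(\overline X\setminus X)<\dim X$. See [6].

**(S2)** Let $\varphi:S\times(0,1)\to\mathbb R$ be subanalytic. There are positive integers $q,A$, independent of $a\in S$, such that
$$\varphi(a,s)=\sum_{\beta\in\frac1q\mathbb Z,\ \beta\ge-A}c_\beta(a)s^\beta$$
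is a convergent expansion for small $s>0$. If $\varphi(a,s)>0$ for small $s$, then $\varphi(a,s)\ge s^A$ for small $s$. Here "small" depends on $a$. This follows from the preparation theorem [12,14]. The coefficients are successive limits, so they are subanalytic by (S1).

**(S3)** If moreover $S$ is an open ball and $\varphi$ is bounded, there is $q$ such that $\varphi(a,s^q)$ extends analytically to a neighborhood of $(v,0)$ for every $v\in S$ outside a nowhere dense subanalytic set. See [15].

**(S4)** If $f,g$ are continuous and subanalytic on a compact set and $g^{-1}(0)\subset f^{-1}(0)$, then $|f|^k\le C|g|$ for some $C$ and some integer $k\ge1$. In particular, $F$ is Hölder continuous. See [2].

A *scheme* is a finite program without loops. Its inputs are real numbers, one of which is an accuracy $\eta\in(0,1)$. It may use rational constants, the four arithmetic operations, fixed rational powers of positive numbers, sign tests and evaluations of $F$. The restriction to rational constants prevents a scheme from simply storing an arbitrary solution.

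Arithmetic is exact, but evaluations need not be. Each scheme carries a positive integer $\nu$, and each value of $F$ may have an arbitrary error of norm at most $\eta^\nu$. An assertion about the output is understood to hold for all such errors, and to include that no illegal operation occurs.

**Definition.** A subanalytic map $Z:S\to\mathbb R^D$ is *self-correcting* if there is a scheme $\Phi$ such that, for every $a\in S$ and some $\delta(a)>0$,

$$\|z-Z(a)\|\le\eta\le\delta(a)\quad\Longrightarrow\quad\|\Phi(a,z,\eta)-Z(a)\|\le\eta^2. \tag{3}$$

A map is *refinable* if it consists of some coordinates of a self-correcting map. When $S=\mathbb R^0$, we speak of a refinable point.

No continuity in $a$ is required. The validity of (3) with a given threshold is a first-order condition. Taking half the supremum of the valid thresholds in $(0,1)$, we may therefore assume by (S1) that **$\delta$ is a positive subanalytic function**.

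Applying $\Phi$ a fixed number $k$ of times, with accuracies $\eta,\eta^2,\eta^4,\dots$, gives a scheme with error at most $\eta^{2^k}$. Whenever one scheme calls another below, the accuracy passed is a fixed positive power of $\eta$. A suitable $\nu$ therefore always exists.

**Lemma 1.**

(a) *$F$ is refinable. Tuples of refinable maps, and their restrictions to subanalytic sets, are refinable.*

(b) *If $g$ is refinable and $\pi$ is a polynomial map with rational coefficients, then $g\circ\pi$ is refinable.*

(c) *Let $g$ be refinable. If $\chi(a,w)$ is computed exactly by a scheme without evaluations, and is Lipschitz in $w$ near $g(a)$ for each $a$, then $\chi(a,g(a))$ is refinable.*

(d) *A map that is refinable on each set of a finite subanalytic partition is refinable.*

**Proof.** For (a), evaluate $F(a)$ with error at most $\eta^2$, and run schemes side by side for tuples. For (b), compute $\pi(a)$ first.

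For (c), append $\chi(a,g(a))$ to the self-correcting map. Two refinements followed by an evaluation of $\chi$ give an error $O(\eta^4)$, which is at most $\eta^2$ for small $\eta$.

For (d), pad the self-correcting maps with zeros to a common length, with the coordinates of the given map first, and append the integer label of the piece. For $\eta<1/2$, sign tests recover the label exactly and select the appropriate scheme. □

**Lemma 2.**

(a) *Let $g:S\times(0,1)\to\mathbb R$ be refinable, and suppose that $g(a,0^+)$ is finite for all $a$. Then $a\mapsto g(a,0^+)$ is refinable.*

(b) *Let $g:S\times I\to\mathbb R$ be refinable and continuous in its last variable. Then the minimum $\mu(a)$ and the least minimizer $y(a)$ of $g(a,\cdot)$ are refinable.*

**Proof.** Let $g$ be a coordinate of a self-correcting map $Z$, with scheme $\Phi$ and subanalytic threshold $\delta$. In case (a), put $y(a)=0$. By Lemma 1(d), we may assume that $y\equiv0$, that $y\equiv1$, or that $0<y<1$ on $S$. The sign $\sigma$ ranges over $\{+\}$, $\{-\}$ or $\{+,-\}$, respectively.

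By (S2), there are $q,A$ such that, for each $a$ and small $s>0$,

$$Z(a,y(a)+\sigma s)=\sum_{\beta\ge-A}c^\sigma_\beta(a)s^\beta,\qquad \delta(a,y(a)+\sigma s)\ge s^A. \tag{4}$$

All exponents $\beta$ belong to $\frac1q\mathbb Z$. Let $b^\sigma_\beta$ be the coordinate of $c^\sigma_\beta$ corresponding to $g$. It vanishes for $\beta<0$, and $b_0^\sigma$ is the required limit or minimum.

In the interior case, $g(a,y-s)>\mu$ because $y$ is the least minimizer. Enlarging $A$, we may thus assume that
$$g(a,y+s)+g(a,y-s)-2\mu\ge s^A$$
for small $s$. Let $\gamma$ be the least positive exponent with $(b_\gamma^+,b_\gamma^-)\ne(0,0)$. Both coefficients are nonnegative, since $y$ is a minimizer. Hence

$$0<\gamma\le A,\qquad \kappa:=\gamma(b^+_\gamma+b^-_\gamma)>0,\qquad b^+_{\gamma-1}=b^-_{\gamma-1}. \tag{5}$$

In the last equality, both sides are $\mu$ if $\gamma=1$ and zero otherwise. There are finitely many possible $\gamma$, so we may assume that $\gamma$ is constant on $S$.

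We prove that
$$Z^\sharp(a)=\Big(y(a),\ \big(c^\sigma_\beta(a)\big)_{\sigma,\ -A\le\beta\le A+2}\Big)$$
is self-correcting. Let $(\hat y,\hat c)$ be within $\eta$ of $Z^\sharp(a)$. In the endpoint cases, replace $\hat y$ by the known value of $y$. Put

$$L=2A+6,\qquad M=3L+A,\qquad h=\eta^{1/L}.$$

Fix $a$ and let $\eta\to0$. The constants in the estimates below may depend on $a$, but the operations performed do not.

*Step 1: evaluation of $Z$ near $y$.* Let $h/2\le|\xi-\hat y|\le Ch$, with $C$ fixed, and let $\sigma$ be the sign of $\xi-\hat y$. By (4),

$$\sum_{-A\le\beta\le A+2}\hat c^\sigma_\beta|\xi-\hat y|^\beta-Z(a,\xi)=O(h^{A+2})+O(\eta h^{-A-1})=O(h^{A+2}).$$

For small $\eta$ this error is at most $h^{A+1}$, and $h^{A+1}\le(h/4)^A\le\delta(a,\xi)$. A fixed number of applications of $\Phi$, starting with accuracy $h^{A+1}$, therefore computes $Z(a,\xi)$ with error at most $h^M$. All values of $Z$ and $g$ below are obtained in this way.

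*Step 2: extraction of coefficients.* Let $B=\frac1q\mathbb Z\cap[-A,M)$ and $u_i=i^q$ for $1\le i\le\#B$. The matrix $(u_i^\beta)$ is a rational Vandermonde matrix with rescaled rows, so it is invertible. Choose rational weights such that, for $\beta,\beta'\in B$, the sum $\sum_iw_{\beta i}u_i^{\beta'}$ is $1$ if $\beta=\beta'$ and $0$ otherwise. Define

$$C^\sigma_\beta(x)=h^{-\beta}\sum_iw_{\beta i}\,Z(a,x+\sigma hu_i),\qquad |x-y|\le2\eta.$$

Step 1 applies to all these sample points and computes $C_\beta^\sigma(x)$ with error $O(h^{M-\beta})$. Expansion (4) and its derivative give

$$C^\sigma_\beta(x)=c^\sigma_\beta+O(h^{M-\beta})+O\big(|x-y|\,h^{-\beta-A-1}\big). \tag{6}$$

*Step 3: a two-step Steffensen correction.* In the endpoint cases, put $x_2=y$. In the interior case, consider

$$\psi(x)=h^{1-\gamma}\sum_iw_{\gamma-1,i}\big(g(a,x+hu_i)-g(a,x-hu_i)\big).$$

Termwise differentiation gives
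$$(\partial_xg)(a,y+\sigma s)=\sigma\sum_{\beta>-1}(\beta+1)b^\sigma_{\beta+1}s^\beta,\qquad (\partial_x^2g)(a,y+\sigma s)=O(s^{\gamma-2}).$$
Since $h^{M-A}=\eta^3$, the choice of weights and (5) yield

$$\psi(y)=O(\eta^3),\qquad \psi'(y)=\kappa+O(\eta^3),\qquad \psi''(x)=O(1/h)$$

for $|x-y|\le2\eta$. The computed values $\tilde\psi$ have error $O(\eta^3)$. Consequently,

$$\tilde\psi(x)=(x-y)\big(\kappa+O(\eta/h)\big)+O(\eta^3). \tag{7}$$

Now compute

$$\Gamma=\frac{\tilde\psi(\hat y+\eta)-\tilde\psi(\hat y-\eta)}{2\eta},\qquad x_1=\hat y-\frac{\tilde\psi(\hat y)}{\Gamma},\qquad x_2=x_1-\frac{\tilde\psi(x_1)}{\Gamma}.$$

By (7), $\Gamma=\kappa+O(\eta/h)$ and $x_1-y=O(\eta^2/h)$. Thus (7) also applies at $x_1$, and
$$x_2-y=O(\eta^3/h^2).$$

*Step 4: update of the coefficients.* Return $x_2$ and the computed values of $C_\beta^\sigma(x_2)$ for $-A\le\beta\le A+2$. By (6), all errors are
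$$O(\eta^3h^{-2A-5})=O(\eta^2h).$$
They are at most $\eta^2$ for small $\eta$, which proves (3) for $Z^\sharp$. □

## 3. A general local convergence theorem

A set is *$F$-definable* if it is described by a first-order formula over the reals that uses only $+$, $\cdot$, $<$, $=$, rational constants and the graph of $F$. A point is $F$-definable if its singleton is.

An isolated point of an $F$-definable set is $F$-definable, since a rational box isolates it. So is the lexicographically least point of a nonempty compact $F$-definable set.

**Theorem 1.** *Let $F:I^n\to\mathbb R^l$ be continuous and subanalytic, and let $x^*\in\mathbb R^d$. The following are equivalent:*

(a) *$x^*$ is $F$-definable.*

(b) *There are a finite vector $Z^*=(x^*,c^*)$, a number $\delta>0$ and a scheme $\Phi$ such that*
$$\|z-Z^*\|\le\eta\le\delta\quad\Longrightarrow\quad\|\Phi(z,\eta)-Z^*\|\le\eta^2. \tag{8}$$

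*In particular,* (b) *holds for every isolated zero of $F$ and, if $F$ has a zero, for the lexicographically least one.*

**Proof.** Suppose (b) holds, with $\delta\le1/4$ rational. The set $W$ of all points that satisfy (8) in place of $Z^*$ is $F$-definable. If $Z,Z'\in W$ and $0<\eta=\|Z-Z'\|\le\delta$, then $\Phi(Z,\eta)$ is within $\eta^2$ of both. This gives $\eta\le2\eta^2$, which is impossible. Thus $Z^*$ is isolated in $W$, and (a) follows.

For the converse, call $K\subset I^d$ *accessible* if it is the zero set of a continuous, nonnegative, refinable function on $I^d$. By Lemma 1, accessible sets are stable under finite unions and intersections, products with $I$, permutations of coordinates, and setting a coordinate equal to zero. By Lemma 2(b), they are also stable under projections.

Let $\mathcal S$ consist, in each dimension, of the Boolean combinations of accessible sets. Its members are subanalytic, and are finite unions of sets
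$$X=\{g_1=0,\ g_2>0\}, \tag{9}$$
where $g_1,g_2$ are continuous, nonnegative and refinable.

*Step 1: the closure of a member of $\mathcal S$ is accessible.* It suffices to treat a nonempty set (9). By (S4), there are $k\ge1$ and $C$ such that

$$\big(g_2(b)\operatorname{dist}(b,X)\big)^k\le Cg_1(b),\qquad b\in I^d. \tag{10}$$

For $a\in I^d$ and $0<t<1$, put
$$f(a,t)=\min_{b\in I^d}\Big\{\|a-b\|+t^{-2k}\big(g_1(b)+(t-g_2(b))_+\big)\Big\}.$$
This function is refinable by Lemma 1 and $d$ applications of Lemma 2(b).

For $b\in X$ and $t<g_2(b)$, we have $f(a,t)\le\|a-b\|\le1$. Hence $\limsup_{t\to0}f(a,t)\le\operatorname{dist}(a,X)$. Moreover, for small $t$, any minimizer $b_t$ satisfies
$$g_1(b_t)\le t^{2k},\qquad g_2(b_t)\ge t-t^{2k}\ge t/2.$$
By (10), $\operatorname{dist}(b_t,X)=O(t)$, so $f(a,t)\ge\operatorname{dist}(a,X)-O(t)$.

Therefore $f(a,0^+)=\operatorname{dist}(a,X)$. This continuous function is refinable by Lemma 2(a), and its zero set is $\overline X$.

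*Step 2: $\mathcal S$ is stable under projections.* Let $X\subset I^{d+1}$ have the form (9), let $\pi$ forget the last coordinate, and put
$$T=\pi(X),\qquad T_t=\pi\{g_1=0,\ g_2\ge t\}.$$
The sets $T_t$ are compact and increase to $T$ as $t\downarrow0$. The set $\mathcal T=\{(a,t)\in I^{d+1}:a\in T_t\}$ is accessible, being a projection of the zero set of $g_1+(t-g_2)_+$.

We show by induction on $\dim K$ that $K\cap T\in\mathcal S$ for every accessible $K\subset I^d$. The empty set is trivial. For $K\neq\emptyset$, put

$$K_1=\overline{K\cap T}=\pi\big(\overline{(K\times I)\cap X}\big),\qquad K_2=\big\{a:(a,0)\in\overline{(K\times(0,1])\setminus\mathcal T}\big\}.$$

Both are accessible subsets of $K$ by Step 1. Let $K'=K_1\cap K_2$. Since $K\setminus T\subset K_2$,
$$K\cap T=(K\setminus K_2)\cup(K'\cap T).$$
It remains to prove that $\dim K'<\dim K$.

Suppose that $K'$ contains a nonempty set $U$ that is the intersection of $K$ with an open ball. Since $U\subset K_1$, the set $U\cap T$ is dense in $U$. The set $U\setminus T$ cannot also be dense, because by (S1) each of the two would then have smaller dimension than the other. Hence $U\cap T$ contains a nonempty relatively open subset of $K$.

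By Baire's theorem, some $T_{1/j}$ contains a nonempty relatively open $U'\subset U$. Then $U'\times(0,1/j]\subset\mathcal T$, so $U'$ is disjoint from $K_2$. This contradicts $U\subset K'$. Thus $K\setminus K'$ is dense in $K$, and (S1) gives $\dim K'<\dim K$. Taking $K=I^d$ completes the step.

*Step 3: formulas.* The rational function $\tau(u)=(2u-1)/(u(1-u))$ maps $(0,1)$ bijectively onto $\mathbb R$. We apply it coordinatewise.

The preimage under $\tau$ of a polynomial sign condition with rational coefficients belongs to $\mathcal S$. Indeed, denominators can be cleared, and $\{P\le0\}$ is the zero set of $P_+$. The preimage of the graph of $F$ also belongs to $\mathcal S$, since it is the projection onto $(u,v)$ of the accessible set
$$\big\{(x,u,v)\in I^{2n+l}:\ x_iu_i(1-u_i)=2u_i-1,\ \ F_j(x)v_j(1-v_j)=2v_j-1\ \text{ for all }i,j\big\}.$$
By Step 2 and induction on formulas, $\tau^{-1}(Y)\in\mathcal S$ for every $F$-definable set $Y$.

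Let $c$ be a coordinate of an $F$-definable point $x^*$. By Step 1, the singleton $\{\tau^{-1}(c)\}$ is accessible. Thus $\tau^{-1}(c)$ is the unique minimizer of a continuous refinable function on $I$, and it is refinable by Lemma 2(b). By Lemma 1, so are $c$ and $x^*$. This is (b). □

The theorem is not limited to zeros. For scalar $F$ it also applies to isolated local minimizers and, when $F$ is Lipschitz, to isolated Clarke critical points, since these notions are first-order.

## 4. A global convergence theorem

The scheme in Theorem 1 depends on $F$ and needs a good starting value. Both can be described by finitely many rational numbers, so they can be found by restarting.

Fix an effective enumeration of all quadruples $(\Phi,z_0,\eta_0,e)$ in which $\Phi$ is a scheme from $\mathbb R^D\times(0,1)$ to $\mathbb R^D$ for some $D\ge n$, $z_0\in\mathbb Q^D$, $\eta_0\in\mathbb Q\cap(0,1/4]$, and $e$ is a positive integer. For each quadruple in turn, perform the following operations for $k=0,1,\dots$

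1. Output the point $x_k$ formed by the first $n$ coordinates of $z_k$, each clipped to $I$.
2. Evaluate $F(x_k)$ with error at most $\eta_k$. If the result has norm greater than $\eta_k^{1/e}$, pass to the next quadruple.
3. Compute $z_{k+1}=\Phi(z_k,\eta_k)$ and $\eta_{k+1}=\eta_k^2$. If an operation is illegal, or if $\|z_{k+1}-z_k\|>2\eta_k$, pass to the next quadruple.

This algorithm depends only on $n$ and $l$.

**Theorem 2.** *Let $F:I^n\to\mathbb R^l$ be continuous and subanalytic, with at least one zero. Then the algorithm restarts finitely many times, and its outputs converge R-quadratically to a zero $x^*$ of $F$, with a bounded number of evaluations per iteration.*

*In particular, there is a constant $C$, depending on $F$, such that for all sufficiently small $\varepsilon$ the accuracy $\varepsilon$ is reached, and then kept, after at most*
$$C\log\log(1/\varepsilon)$$
*evaluations and operations. None of these evaluations is required with an error smaller than $\varepsilon^C$.*

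**Proof.** Apply Theorem 1 to the lexicographically least zero. Choose a rational $\eta_0\le\min(\delta,1/4)$ and a rational $z_0$ within $\eta_0$ of $Z^*$. Then $\|z_k-Z^*\|\le\eta_k$ for all $k$, so the test in operation 3 is always passed.

By (S4), the value read in operation 2 has norm at most $C_0\eta_k^\theta+\eta_k$ for some $\theta\in(0,1]$. This is at most $\eta_k^{1/e}$ for all $k$ if $e>1/\theta$ and $\eta_0$ is small enough. Hence some quadruple is never abandoned, and the algorithm settles on it or on an earlier one.

Consider the final run. The test in operation 3 shows that $z_k$ converges, and that the limit $x^*$ of $x_k$ satisfies
$$\|x_k-x^*\|\le2\sum_{j\ge k}\eta_j\le4\eta_k=4\eta_0^{2^k}.$$
The test in operation 2 and the continuity of $F$ give $F(x^*)=0$.

The abandoned runs have finite total cost, and each iteration of the final run has bounded cost. The first $k$ with $4\eta_k\le\varepsilon$ is $O(\log\log(1/\varepsilon))$. All preceding iterations of this run have $\eta_j>\varepsilon/4$, so they tolerate errors $(\varepsilon/4)^\nu$. □

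The theorem does not bound the time spent before the last restart, and the algorithm does not detect that the last restart has occurred.

## 5. A local convergence theorem for regular zeros

Now let $F$ be a subanalytic map into $\mathbb R^n$ that is bi-Lipschitz on a neighborhood of a zero $x^*\in\mathbb R^n$. This holds, for instance, if $F$ is Lipschitz and all matrices in its Clarke Jacobian at $x^*$ are invertible. In this section values are exact.

We say that $v\ne0$ is a *direction of index $q$* if

$$F(x^*+s^qu)=s^qH(s,u) \tag{11}$$

for small $s>0$ and $u$ near $v$, with $H$ analytic near $(0,v)$. By (S3), applied to $F(x^*+tu)/t$, there is a $q$ for which almost every $v$ has this property.

One can take $q=1$ whenever $F(x^*+tu)$ expands in integer powers of $t\ge0$ for every $u$. This covers compositions of analytic maps, finite minima and maxima, and Euclidean norms. In particular, it covers Fischer–Burmeister equations with analytic data.

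Fix an integer $m\ge0$ and nodes $1=r_0>r_1>\dots>r_m>0$. Put
$$p=1+\frac{m+1}q,\qquad V_j=\operatorname{span}\{1,r^q,r^{q+1},\dots,r^{q+j}\}.$$
Given $x$ with $F(x)\neq0$, let $t=\|F(x)\|^p$, and let $\Gamma$ be the divided difference with columns
$$\Gamma e_i=t^{-1}\big(F(x+t(e_1+\dots+e_i))-F(x+t(e_1+\dots+e_{i-1}))\big).$$

Set $\xi_0=x$. Once $\xi_0,\dots,\xi_j$ are known, define vector polynomials $W_j$, of degree at most $j$, and $P_j\in V_j^n$ by

$$r_i^qW_j(r_i)=F(\xi_i),\qquad P_j(r_i)=\xi_i-\Gamma^{-1}F(\xi_i)\quad(0\le i\le j),\qquad P_j'(1)=0.$$

These conditions determine $P_j$. Indeed, for zero data, Rolle's theorem and the last condition give $j+1$ positive zeros of each component of $r^{1-q}P_j'$, which has degree at most $j$. Continue with

$$\xi_{j+1}=P_j(r_{j+1})+r_{j+1}^q\Gamma^{-1}W_j(r_{j+1})\quad(j<m),\qquad N(x)=P_m(0).$$

From a starting point $z$, the iteration is

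$$x_0=z+\lambda\|F(z)\|v,\qquad x_{k+1}=N(x_k)+\lambda\|F(x_k)\|^pv. \tag{12}$$

Each step uses $n+m+1$ values of $F$ and one factorization.

**Theorem 3.** *Let $F$ be subanalytic and bi-Lipschitz near its zero $x^*$, and let $v$ be a direction of index $q$. For every sufficiently large $\lambda$ and every $z\ne x^*$ sufficiently close to $x^*$, iteration* (12) *is well defined, converges to $x^*$, and satisfies*
$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{1+(m+1)/q}.$$

**Proof.** By (11), $H(0,\cdot)$ is bi-Lipschitz, so $\partial_uH(0,v)$ is invertible. The implicit function theorem gives an analytic map $U$, defined near $(0,H(0,v))$, such that the local inverse $G=F^{-1}$ satisfies

$$G(s^qw)=x^*+s^qU(s,w). \tag{13}$$

Let $x=x^*+s_0^qu$, where $\|u-v\|\le\epsilon$ for a small fixed $\epsilon>0$. The following estimates are uniform in $u$ as $s_0\downarrow0$.

The norm $\|F(x)\|$ is comparable to $s_0^q$. The matrix $\Gamma$ is a divided difference of $H(s_0,\cdot)$ with step $t/s_0^q=O(s_0^{m+1})$. Hence it is invertible, its inverse is bounded, and

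$$\Gamma^{-1}=G'(F(x))+O(s_0^{m+1}). \tag{14}$$

We prove by induction that $W_j(r)=s_0^q\omega_j(s_0r)$ for a polynomial $\omega_j$ with bounded coefficients. For $j=0$ we have $\omega_0=H(s_0,u)$.

Assume the claim for $j$. Since $\omega_j(s_0)=H(s_0,u)$, the values of $\omega_j$ on $[0,s_0]$ stay where (13) is valid. For $r\in I$ and $s=s_0r$, put

$$
\begin{aligned}
E_j(r)&=G\big(r^qW_j(r)\big)-r^q\Gamma^{-1}W_j(r)\\
&=x^*+s^q\big(U(s,\omega_j(s))-\Gamma^{-1}\omega_j(s)\big).
\end{aligned}
$$

The last factor has bounded derivatives in $s$. By Taylor's formula, $E_j$ differs from an element of $V_j^n$ by $O(s_0^{q+j+1})$ in $C^1(I)$. Moreover, $E_j(r_i)=P_j(r_i)$ for $i\le j$, and $E_j'(1)=O(s_0^{q+m+1})$ by (14). Interpolation in $V_j$ is a fixed linear operation, so

$$\max_{r\in I}\|P_j(r)-E_j(r)\|=O(s_0^{q+j+1}). \tag{15}$$

If $j<m$, it follows that $\xi_{j+1}=G(r_{j+1}^qW_j(r_{j+1}))+O(s_0^{q+j+1})$. Since $F$ is Lipschitz,
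$$r_{j+1}^{-q}F(\xi_{j+1})-W_j(r_{j+1})=O(s_0^{q+j+1}).$$
The difference $W_{j+1}-W_j$ is this vector times a fixed polynomial of degree $j+1$. Thus $\omega_{j+1}$ has bounded coefficients, and the induction is complete.

Taking $j=m$ and $r=0$ in (15) gives $\|N(x)-x^*\|\le C_1\|F(x)\|^p$. Enlarge $C_1$ so that also $\|z-x^*\|\le C_1\|F(z)\|$ near $x^*$, and let $\lambda\ge C_1/\epsilon$. Then, inductively, $x_k=x^*+\rho_ku_k$ with $\|u_k-v\|\le\epsilon$, where
$$\rho_0=\lambda\|F(z)\|,\qquad \rho_{k+1}=\lambda\|F(x_k)\|^p\le C_2\lambda\rho_k^p.$$
For $z$ close enough to $x^*$, we have $\rho_{k+1}\le\rho_k/2$, so the estimates remain valid at every step. Finally, $\rho_k$ is comparable to $\|x_k-x^*\|$. □

For $q=1$ the order is $m+2$, as for the classical frozen method on smooth equations [18]. With $m=1$ and $r_1=1/2$, the formulas reduce to

$$\xi_1=x-\tfrac12\Gamma^{-1}F(x),\qquad N(x)=x-\Gamma^{-1}\big(4F(\xi_1)-F(x)\big).$$

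With an exact derivative, this is one of the Chebyshev-type formulas studied for smooth maps in [7]. Here the half step and the shift in (12) keep the evaluations in a cone where (11) holds, which preserves order three.

## 6. Lower bounds

In this section a *method* is any deterministic rule that chooses $x_k\in I$ from the exact values $F(x_1),\dots,F(x_{k-1})$. Its memory and computations are unrestricted.

**Theorem 4.** *For every method and every integer $q\ge1$, each of the following statements holds for some increasing $F:I\to\mathbb R$ with an interior zero $x^*$ and difference quotients in $[4/5,4/3]$, and for some constant $A$.*

(a) *$F$ is subanalytic, both directions at $x^*$ have index $q$, and $|x_k-x^*|\ge\exp\big(-A(1+q^{-1/2})^k\big)$ for all $k$.*

(b) *$F$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$, and $|x_k-x^*|\ge\exp(-Ak^3)$ for all $k$.*

**Proof.** For $|y|\le1$, put $s(y)=|y|^{1/q}$ in case (a) and $s(y)=1/(1-\log|y|)$ in case (b), with $s(0)=0$. Then $1/|y|=\phi(s(y))$, where $\phi(s)=s^{-q}$ or $\phi(s)=e^{1/s-1}$, respectively.

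Consider the functions
$$G(y)=\xi+y\,g_\pm(s(y))\qquad(0\le\pm y\le1), \tag{16}$$
where $|\xi-1/2|\le1/8$, and $g_\pm$ are holomorphic in $|s|<2$, real on the real axis, and satisfy $|g_\pm-1|\le1/8$. Cauchy's estimate gives $|G'-1|\le1/4$ away from zero. Also $G(-1)<0$ and $G(1)>1$. Hence $F=G^{-1}|_I$ has the stated difference quotients and definability, and its zero is $\xi$. In case (a), the implicit function theorem gives (11).

Start with $G_0(y)=1/2+y$. Suppose that $G_{k-1}(y_i)=x_i$ and $y_i\ne0$ for $i<k$. Let $x_k$ be the point chosen by the method after the answers $y_i$. Write $s_i=s(y_i)$, and let $\underline s$ be their minimum, with $\underline s=1$ if $k=1$.

Let $P_\pm$ be the polynomial interpolating $\phi$ at the distinct $s_i$ with $\pm y_i>0$, or zero if there are none. Then
$$\Delta(y)=1-|y|P_\pm(s(y))\qquad(0\le\pm y\le1)$$
equals $1$ at zero and vanishes at all previous $y_i$.

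We bound $P_\pm$ on $|s|\le2$ by Newton's interpolation formula. In case (a), the divided difference of $\phi$ at $j$ nodes is, up to sign, the product of their reciprocals times the complete homogeneous polynomial of degree $q-1$ in these reciprocals. In case (b), Cauchy's estimate on the disc of radius $s^2/2$ about $s$ bounds the divided difference by $e^{1/\underline s}(2/\underline s^2)^{j-1}$. Thus $|P_\pm|\le B_k$, where, respectively,

$$B_k=3^kk^q\,\underline s^{\,1-q}\prod_{i<k}s_i^{-1},\qquad B_k=6^kk\,e^{1/\underline s}\,\underline s^{-2k}.$$

Put $c_k=2^{-k-3}/B_k$ and $G_k=G_{k-1}\pm c_k\Delta$, choosing the sign so that $|G_k(0)-x_k|\ge c_k$. Since $\sum_{k\ge1}2^{-k-3}=1/8$, every $G_k$ has the form (16). Answer $y_k=G_k^{-1}(x_k)$, so that $|y_k|\ge4c_k/5$.

The limit $G$ also has the form (16), and it agrees with all the answers. For its inverse $F$, we have $|x_k-x^*|\ge3|y_k|/4$. It remains to bound $p_k=-\log|y_k|\ge0$.

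In case (a), for some $C$ and all $k\ge2$,
$$p_k\le\Big(1-\frac1q\Big)\max_{i<k}p_i+\frac1q\sum_{i<k}p_i+Ck.$$
Let $\rho=1+q^{-1/2}$ and $\pi_k=A\rho^k-qC$. Substituting $\pi_i$ for $p_i$ on the right gives $\pi_k+2C-A\rho q^{-1/2}$. For large $A$, induction therefore gives $p_k\le\pi_k$.

In case (b), with $\bar p=\max_{i<k}p_i$, we have
$$p_k\le\bar p+2k\log(1+\bar p)+Ck.$$
Since $k^3-(k-1)^3\ge k^2$, induction gives $p_k\le Ak^3$ for large $A$. In both cases, enlarging $A$ absorbs the factor $3/4$. □

The algorithm of Theorem 2 evaluates $F$ at each of its outputs, so Theorem 4 applies to it. By part (a), its constant is at least $1/\log(1+q^{-1/2})\ge\sqrt q$ on some well-conditioned scalar equation. No bound in terms of the dimension and the Lipschitz constants is therefore possible. By part (b), "subanalytic" cannot be replaced by "definable in an o-minimal structure".

In conclusion, for continuous subanalytic equations in finite dimension, nondifferentiability and singularity do not prevent doubly exponential convergence from function values. They affect the length of the initial phase and the number of evaluations needed to double the number of correct digits.
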